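\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\pf}{\noindent{\bf Proof}\ }
\newcommand{\rmk}{\medskip\noindent{\bf Remark}\ }

\begin{document}
\title{Root Representations for G/G/1 Waiting Times beyond Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We represent the stationary G/G/1 waiting time through the roots of its characteristic equation, with no hypothesis on where the roots lie. When the service time $Y$ has an entire transform, the waiting time transform is an explicit damped product over the roots if and only if $-\log\Prob(Y>u)/(u\log u)\to\infty$. Under the same condition the residue series for the waiting time tail converges in order of increasing modulus, without grouping, for almost every load. Here the load is varied by shifting the increments or by thinning the arrivals. If the service transform is only meromorphic outside a finite set, with arbitrary growth, then for almost every load a smooth cutoff sums the partial fraction and tail series to the correct values. Examples show that exceptional loads do occur, and that the roots need not determine the waiting time once the tail condition is relaxed.
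\end{abstract}
\subjclass{Primary 60K25; Secondary 45E10, 44A10, 30D20}
\keywords{G/G/1, Wiener-Hopf factorization, waiting times, residue series}
\maketitle

\section{The Waiting Time and Its Roots}

Let $X$ and $Y$ be independent interarrival and service times, with Laplace transforms $A$ and $B$, and let $U=Y-X$. We assume throughout that $\Prob(Y>0)>0$ and that $\E e^{xY}<\infty$ for some $x>0$. If the queue is stable, that is, if $\E U<0$, its stationary waiting time solves
\begin{equation}
W\stackrel{\mathcal L}{=}(W+U)^+ ,
\end{equation}
and $\psi(\theta)=\E e^{-\theta W}$ is obtained by factoring
\begin{equation}
F(\theta)=B(\theta)A(-\theta)-1 .
\end{equation}
The zeroes of $F$ in $\Re\theta<0$, counted with multiplicity, will be called the {\it roots}.

Wenocur \cite[Theorems 2.3, 2.4, 2.6]{wenocur} writes $\psi$ as a product over the roots, expands it in partial fractions, and inverts the expansion. His hypotheses force $Y$ to be bounded. They also prescribe the asymptotic position of the roots and a lower bound for $|F|$ on a sequence of arcs.

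We allow unbounded service times and arbitrary interarrival times, and assume nothing about the roots. For entire $B$, Theorem \ref{product} gives a necessary and sufficient condition on the tail of $Y$ for a damped form of the product. Theorem \ref{summable} sums the partial fraction and tail series by a smooth cutoff whenever $B$ is meromorphic outside a finite set. Theorem \ref{ungrouped} gives ordinary convergence of the tail series under the condition of Theorem \ref{product}. The last two theorems hold for almost every load, in the sense of Definition \ref{families}.

\section{Product and Inversion Results}

Let $S_n$ be the random walk with steps distributed as $U$. Let $G$ be the defective law of its first strict ascending ladder height, and $p$ the mass of $G$. Let $J\ge0$ be minus the first weak descending ladder height (the idle period), and $I$ the Laplace transform of $J$. Put
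\[
D(\theta)=1-\int e^{-\theta u}G(du),\qquad
\nu(du)=\sum_{n\ge1}n^{-1}\Prob(S_n\in du)\quad(u>0).
\]

\begin{thm}\label{classical}
For a stable queue $p<1$ and $\nu=\sum_{n\geq1} G^{*n}/n$, and
\begin{align}
\psi(\theta)&=\frac{1-p}{D(\theta)}=\exp\int(e^{-\theta u}-1)\,\nu(du), &&\Re\theta\ge0,\label{spitzer}\\
-F(\theta)&=D(\theta)\,(1-I(-\theta)), &&\Re\theta=0,\label{wh}\\
\int e^{xu}G(du)&\le \E e^{xY}/(1-I(x)), &&x>0.\label{Gbound}
\end{align}
\end{thm}

\pf These are the classical ladder height, Spitzer and Wiener-Hopf identities; see Feller \cite[Chapters XII and XVIII]{feller}. It is also shown there that $G$ is the restriction to $(0,\infty)$ of $\sum_{n\ge0}\Prob(U-J_1-\dots-J_n\in du)$, where the $J_i$ are independent copies of $J$, independent of $U$. This gives (\ref{Gbound}). Note that $I(x)<1$ because $\Prob(U<0)>0$. \qed

\medskip
By (\ref{wh}), $\psi$ continues into the left half plane wherever $B$ does, and its poles are the roots. At a simple root $z$ we put
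\begin{equation}\label{coef}
a_z=-\frac{\operatorname{Res}_z\psi}{z}=\frac{(1-p)(1-I(-z))}{zF'(z)} .
\end{equation}
Call $\kappa>0$ {\it admissible} if $\E e^{2\kappa Y}<\infty$ and $F(-\kappa)<0$. All small $\kappa$ are admissible. For such $\kappa$ we have $|D|\ge D(-\kappa)>0$ on $\Re\theta\ge-\kappa$. Hence all roots lie in
\[
\Pi=\{\Re\theta<-\kappa\},
\]
and $\E e^{\kappa W}$ and $\int e^{\kappa u}u\,\nu(du)$ are finite. Double integrals are taken with respect to area. We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\subsection{The product}
If $B$ is entire then so is $D$, by (\ref{Gbound}), and we define
\begin{equation}
\sigma=\limsup_{x\to\infty}x^{-1}\log\log B(-x)\in[0,\infty].
\end{equation}
Proposition \ref{tails} shows that
\begin{equation}\label{sigmatail}
\frac1\sigma=\liminf_{u\to\infty}\frac{-\log\Prob(Y>u)}{u\log u}.
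\end{equation}
Thus $\sigma=0$ for every $B$ of finite order, and in particular for bounded $Y$, while $\sigma=1$ when $Y$ is Poisson. For $t\ge0$ set
\[
K(t)=\int(u-t)^+u\,\nu(du)=\sum_{n\ge1}n^{-1}\E[S_n(S_n-t)^+].
\]

\begin{thm}\label{trace}
Let the queue be stable, let $B$ be entire, and let $0\le\tau<\infty$. The identity
\begin{equation}\label{traceeq}
K(t)=\sum_z z^{-2}e^{zt}
\end{equation}
holds with absolute convergence for all $t>\tau$ if and only if $\sigma\le\tau$.
\end{thm}

\pf On $\Re\theta\ge-\kappa$ we have $D'/D=\int e^{-\theta u}u\,\nu(du)$. Let $t>\sigma$ and $g=\theta^{-2}e^{\theta t}D'/D$. By Lemma \ref{count}, $g$ is integrable over $\Pi$ and the sum of its residues there converges absolutely. Apply Lemma \ref{pompeiu} with the cutoff $\chi(|\theta|/R)$. The area term is $O(1/R)$, so letting $R\to\infty$ gives
\[
\sum_z z^{-2}e^{zt}=\int\Big(\frac1{2\pi i}\int_{\Re\theta=-\kappa}\theta^{-2}e^{\theta(t-u)}d\theta\Big)u\,\nu(du).
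\]
The inner expression equals $(u-t)^+$, which proves (\ref{traceeq}).

Conversely, assume (\ref{traceeq}) on $(\tau,\infty)$ and fix $t>\tau$. Taylor's formula $e^{-\theta u}=1-\theta u+\theta^2\int_0^\infty e^{-\theta s}(u-s)^+ds$ gives
\[
\frac{D'(\theta)}{D(\theta)}=\E W-\theta K(0)+\theta^2\int_0^te^{-\theta s}K(s)\,ds
+\theta^2\sum_z\frac{e^{(z-\theta)t}}{z^2(\theta-z)}
\]
for $\Re\theta>0$, and then everywhere, both sides being meromorphic. Let $x\ge1$ and let $\mathcal R$ be the rectangle $[-x-1,0]+i[-1,1]$. Since $\iint_{\mathcal R}|\theta-z|^{-1}\le Cx$ for every $z$, we get $\iint_{\mathcal R}|D'/D|\le Cx^3e^{tx}$. On the imaginary axis $|D|\le2$, so for $\theta\in\mathcal R$
\[
\log|D(\theta)|\le\log2+\int_{-x-1}^0|(D'/D)(s+i\Im\theta)|\,ds .
\]
Averaging over the unit disc about $-x$ and using subharmonicity gives $\log|D(-x)|\le Cx^3e^{tx}$. By (\ref{wh}), $B(-x)A(x)\le1+|D(-x)|$, while $A(x)\ge e^{-Cx}$. Hence $\sigma\le t$. \qed

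\medskip
Now let $w(z)=(e^{2z}-e^z)/z=\int_1^2e^{zs}ds$, and with the principal logarithm define
\begin{equation}\label{Ldef}
L_\epsilon(\theta)=-\sum_z w(\epsilon z)\log(1-\theta/z),\qquad\epsilon>0 .
\end{equation}

\begin{thm}\label{product}
Let the queue be stable and let $B$ be entire. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sigma=0$.
\item[(ii)] On some neighborhood of $0$ the series (\ref{Ldef}) converges absolutely for every $\epsilon>0$, and $L_\epsilon\to\log\psi$ uniformly as $\epsilon\downarrow0$.
\end{enumerate}
If they hold and $\Re\theta\ge0$, then (\ref{Ldef}) converges absolutely,
\begin{equation}\label{prodeq}
\psi(\theta)=\lim_{\epsilon\downarrow0}\prod_z(1-\theta/z)^{-w(\epsilon z)},
\end{equation}
and
\begin{equation}\label{rate}
|L_\epsilon(\theta)-\log\psi(\theta)|\le\epsilon\Big(|\theta|^2\,\E W+4|\theta|\log\frac1{\Prob(W=0)}\Big).
\end{equation}
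\end{thm}

\pf Each of (i) and (ii) implies that $\widetilde K(t)=\sum_z z^{-2}e^{zt}$ converges absolutely for all $t>0$. For (i) this is Theorem \ref{trace}. For (ii) it follows from $|w(\epsilon z)|\ge(1-e^{-\epsilon\kappa})|e^{\epsilon z}|/|\epsilon z|$ and $\log(1-\theta/z)\sim-\theta/z$. So in either case $\Delta=\widetilde K-K$ is continuous on $(0,\infty)$ and is $O(e^{-\kappa t})$ at infinity.

Let $\Re\theta\ge-\kappa/2$. Put $k(v)=0$ for $v\le0$, and
\[
k(v)=\frac{e^{-\theta v}-1}{v}=-\theta\int_0^1e^{-\theta vs}ds\quad(v>0),\qquad
k_\epsilon(u)=\int_1^2k(u-\epsilon s)\,ds .
\]
Frullani's integral gives $\int k(v)e^{zv}dv=-\log(1-\theta/z)$. The general term of $L_\epsilon$ is therefore $\int k_\epsilon(u)e^{zu}du$.

We have $k_\epsilon'(u)=(k(u-\epsilon)-k(u-2\epsilon))/\epsilon$. Thus $k_\epsilon''$ is a measure on $[\epsilon,\infty)$, made up of two atoms and a density that is $O(e^{\kappa u/2})$, and $k_\epsilon(u)=\int(u-t)^+k_\epsilon''(dt)$. By Fubini's theorem (\ref{Ldef}) converges absolutely and
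\begin{equation}\label{split}
L_\epsilon(\theta)=\int\widetilde K(t)\,k_\epsilon''(dt)
=\int k_\epsilon(u)\,u\,\nu(du)+\int\Delta(t)\,k_\epsilon''(dt).
\end{equation}

If $\Re\theta\ge0$ then $|k|\le|\theta|$ and $|k'|\le|\theta|^2/2$ on $(0,\infty)$. So $|k_\epsilon-k|$ is at most $\epsilon|\theta|^2$ on $(2\epsilon,\infty)$ and at most $2|\theta|$ on $(0,2\epsilon]$. By Theorem \ref{classical}, $\int k(u)u\,\nu(du)=\log\psi(\theta)$, $\int u\,\nu(du)=\E W$, and $\nu$ has mass $-\log\Prob(W=0)$. Hence the first term on the right of (\ref{split}) differs from $\log\psi$ by at most the right side of (\ref{rate}). With an extra factor $e^{\kappa u/2}$ in the bounds, this term tends to $\log\psi$ locally uniformly in $\Re\theta\ge-\kappa/2$.

Under (i) we have $\Delta=0$, and all the assertions follow.

Under (ii) the last term of (\ref{split}) is analytic in $\theta$ and tends to zero uniformly near $0$, so its Taylor coefficients tend to zero. The coefficient of $\theta^j$ in $k(v)$ is $(-1)^jv^{j-1}/j!$. For $j=1$ we obtain $\Delta(\epsilon)-\Delta(2\epsilon)=o(\epsilon)$, and summing over dyadic scales shows that $\Delta$ is bounded near $0$. For $j\ge3$ we obtain
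\[
0=\lim_{\epsilon\downarrow0}\int_1^2\!\!\int_0^\infty v^{j-3}\Delta(v+\epsilon s)\,dv\,ds=\int_0^\infty v^{j-3}\Delta(v)\,dv .
\]
The Laplace transform of $\Delta$ is analytic in $\Re\theta>-\kappa$ and all its derivatives vanish at $0$. Thus $\Delta=0$, and Theorem \ref{trace} gives (i). \qed

\rmk Formula (\ref{prodeq}) has no exponential factor and no undetermined constant. Among stable queues with $\sigma=0$, the roots therefore determine the law of $W$. Example \ref{oneroot} shows that this fails in every class $\{\sigma\le\gamma\}$ with $\gamma>0$.

\rmk Kuznetsov and Peng \cite[Theorem 1]{kp} prove an undamped product, with an exponential factor, for killed L\'evy processes with bounded positive jumps. Applied to the jump measure $G$ and the killing rate $1-p$, it already removes the hypotheses on the roots from Wenocur's product when $Y$ is bounded. For $B$ of finite order, (\ref{traceeq}) is a case of the Poisson-Newton formula of Mu\~noz and P\'erez-Marco \cite[Theorem 3.1]{mp}, which rests on Hadamard's theorem. What Theorems \ref{trace} and \ref{product} add is the case of infinite order and the converse.

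\subsection{Inversion}
The coefficients (\ref{coef}) can be very large when two roots nearly coincide. We deal with this by letting the load vary.

\begin{defin}\label{families}
Given $X$ and $Y$, consider either of the following families of queues.
\begin{enumerate}
\item[(S)] Shifting: $U$ is replaced by $U-c$, $c\in\mathbb R$. This lengthens the interarrival times if $c>0$ and the service times if $c<0$.
\item[(T)] Thinning: each arrival is admitted independently with probability $e^c$, $c\le0$.
\end{enumerate}
A statement holds {\bf for almost every load} if, in each family, it holds for Lebesgue almost every $c$ at which the queue is stable.
\end{defin}

For M/G/1, family (T) just varies the arrival rate. Neither family changes $\sigma$. We attach a subscript $c$ only when needed, and write
\[
T(t)=\tfrac12\big(\Prob(W>t)+\Prob(W\ge t)\big),
\]
which equals $\Prob(W>t)$ except at atoms.

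\begin{thm}\label{summable}
Suppose that $B$ extends meromorphically to $\mathbb C\setminus\Sigma$, where $\Sigma$ is a finite, possibly empty, subset of $\{\Re\theta<0\}$ closed under conjugation. Put $\langle\theta\rangle=|\theta|+\sum_{\xi\in\Sigma}|\theta-\xi|^{-1}$. For almost every load all roots are simple, and for all $s$ with $\Re s\ge0$ and all $t>0$
\begin{align}
\psi(s)&=1+\lim_{R\to\infty}\sum_z\chi(\langle z\rangle/R)\,a_z\big((1-s/z)^{-1}-1\big),\label{pfeq}\\
T(t)&=\lim_{R\to\infty}\sum_z\chi(\langle z\rangle/R)\,a_ze^{zt}.\label{sumeq}
\end{align}
Each of the sums is finite.
\end{thm}

\pf It suffices to treat a compact interval of stable values of $c$. Lemma \ref{normal} gives simplicity of the roots and a common admissible $\kappa$, which we take so small that $\Sigma\subset\Pi$.

Put $R_j=2^j$ and $\chi_j(r,\theta)=\chi(\langle\theta\rangle/(rR_j))$ for $1\le r\le2$. For large $j$, the function $\bar\partial\chi_j$ and its first two $r$-derivatives vanish outside two regions. In the first, $R_j/2\le|\theta|\le4R_j$ and they are $O(1/R_j)$. In the second, the distance to $\Sigma$ is of exact order $1/R_j$ and they are $O(R_j)$. So the hypothesis (\ref{cutoff}) of Proposition \ref{remainder} holds for $\alpha=1$ with any $t_0>0$, and for $\alpha=2$ with $t_0=0$. Discard the null sets of that proposition for $\alpha=2$, $t_0=0$ and for $\alpha=1$, $t_0=1,1/2,1/3,\dots$.

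Apply Lemma \ref{pompeiu} to $g=-\psi(\theta)e^{\theta t}/\theta$, whose residues in $\Pi$ are $a_ze^{zt}$. The area term tends to zero uniformly in $r$, by Proposition \ref{remainder}. Since $\E e^{\kappa W}<\infty$, the Laplace inversion formula gives
\begin{equation}\label{inversion}
\lim_{y\to\infty}\frac1{2\pi i}\int_{-\kappa-iy}^{-\kappa+iy}g(\theta)\,d\theta=T(t).
\end{equation}
Now $\chi(\langle\theta\rangle/R)=-\int_1^2\chi'(v)1\{\langle\theta\rangle\le vR\}\,dv$. For large $R$ each set $\{\langle\theta\rangle\le vR\}$ meets the line $\Re\theta=-\kappa$ in a symmetric segment. The line integral in Lemma \ref{pompeiu} thus tends to $T(t)$, which proves (\ref{sumeq}).

For (\ref{pfeq}) let $s\neq0$ and take
\[
g=\frac{s\,\psi(\theta)}{\theta(s-\theta)}
=\frac{\psi(\theta)}{\theta^2}\Big(-s+s^2\int_0^\infty e^{(\theta-s)u}du\Big).
\]
Its residues in $\Pi$ are $a_z((1-s/z)^{-1}-1)$. The area term tends to zero by Proposition \ref{remainder} with $\alpha=2$. The integral of $g/2\pi i$ over the whole line converges absolutely, and closing the contour to the right shows that it equals $\psi(s)-1$. \qed

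\begin{thm}\label{ungrouped}
Let $B$ be entire with $\sigma<\infty$. For almost every load all roots are simple and, for every enumeration $z_1,z_2,\dots$ of them by nondecreasing modulus,
\begin{equation}\label{series}
T(t)=\sum_{n\ge1}a_{z_n}e^{z_nt}\qquad\text{for all }t>10\sigma .
\end{equation}
In particular, if $\sigma=0$ then for almost every load (\ref{series}) holds for all $t>0$.
\end{thm}

\pf Work on a compact interval as before. For $j\ge2$ take $R_j=j^4$ and $\chi_j(\theta)=\chi(|\theta|-R_j+1)$, independent of $r$. The derivative $\bar\partial\chi_j$ is uniformly bounded and is supported in $R_j\le|\theta|\le R_j+1$. The line $\Re\theta=-x$ meets this annulus in a set of length at most $2(x+1)$, so (\ref{cutoff}) holds for $\alpha=1$ and any $t_0>0$. Exactly as in the proof of (\ref{sumeq}), for almost every $c$,
\[
\sum_z\chi_j(z)\,a_ze^{zt}\longrightarrow T(t)\qquad(t>0).
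\]
This settles the case of finitely many roots. Otherwise, a partial sum of (\ref{series}) whose last root has modulus in $(R_j,R_{j+1}]$ differs from the sum above by at most $\sum_{R_j\le|z|\le R_{j+1}}|a_ze^{zt}|$. By Lemma \ref{tauber} this tends to zero when $t>10\sigma$. \qed

\rmk Kuznetsov and Peng \cite[Section 2.2]{kp} conjecture analogous expansions for L\'evy processes with bounded positive jumps. They prove a series for scale functions when the jumps are one-sided, bounded and suitably regular \cite[Theorem 3]{kp}. Dombry and Rabehasaina \cite[Corollary 4]{dr} obtain exact series for renewal functions under lower bounds on vertical lines and, in the non-lattice case, conditions on the roots. Theorems \ref{summable} and \ref{ungrouped} need no hypothesis of these kinds. In exchange they say nothing about any one prescribed load. The idea of removing exceptional behavior by averaging over a parameter is familiar from Frostman's work on value distribution \cite{frostman}.

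\section{Examples}
The first two examples indicate the scope of the theorems. The last two show that the restrictions in them cannot simply be dropped.

\begin{example}
Unbounded service times
\end{example}
By (\ref{sigmatail}), $\sigma=0$ for every Weibull tail $\exp(-u^b)$ with $b>1$. The same is true of the tail $\exp(-u\log^2(1+u))$, for which $B$ has infinite order. For these laws and any interarrival law, (\ref{prodeq}) holds whenever the queue is stable, and (\ref{series}) holds for all $t>0$ at almost every load.

\begin{example}
The gated M/Cox/1 queue
\end{example}
This is the D/G/1 queue with $B=\exp(\lambda(B_0-1))$, where $B_0$ is a rational transform. Wenocur \cite[Example 3.1]{wenocur} inverts $\psi$ when $B_0$ is the transform of an exponential law. Take $\Sigma$ to be the set of poles of $B_0$. For every $B_0$ and every mean batch size $\lambda$, Theorem \ref{summable} then applies at almost every stable gate spacing.

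\begin{example}\label{oneroot}
M/G/1 queues with entire $B$ and a single root
\end{example}
We use a variant of Dickman's function (for which see \cite{ht}). Put $\varrho(u)=\sum_{n\ge0}(-u)^n/(n!)^2$ on $[0,1]$. There it satisfies
\begin{equation}\label{dickman}
u\varrho'(u)=-\int_{(u-1)^+}^u\varrho(v)\,dv ,
\end{equation}
and this linear Volterra equation extends it to a $C^1$ function on $[0,\infty)$. Comparing derivatives gives
\begin{equation}\label{dickman2}
u\varrho(u)=\int_0^u(1-v)^+\varrho(u-v)\,dv .
\end{equation}
So $\varrho$ cannot have a first zero. It is therefore positive, and decreasing by (\ref{dickman}). It is also convex. Indeed, $u\varrho''=u^{-1}\int_0^u\varrho-\varrho(u)\ge0$ for $u<1$, and $u\varrho''=-\varrho'(u)+\varrho(u-1)-\varrho(u)\ge0$ for $u>1$. Transforming (\ref{dickman2}) and solving the resulting first order equation shows that the Laplace transform of $\varrho$ is
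\[
\hat\varrho(s)=C\exp\int_0^1(e^{-sv}-1)\frac{1-v}{v}\,dv,\qquad C>0 .
\]
This function is entire and has no zeroes, and $\log\hat\varrho(-x)\sim e^x/x^2$.

Fix $\gamma>0$. Since $\varrho'(0)=-1$ and $\varrho$ is convex and decreasing, we may define a service law by $\Prob(Y>u)=-e^{-\gamma u}\varrho'(u)$. Then $\E Y=1-\gamma\hat\varrho(\gamma)<1$. With Poisson arrivals of rate $1$,
\[
B(\theta)=1-\theta+\theta(\theta+\gamma)\hat\varrho(\theta+\gamma),\qquad
F(\theta)=\frac{\theta(\theta+\gamma)\hat\varrho(\theta+\gamma)}{1-\theta}.
\]
Multiply all times by $\gamma$. The resulting queue has $\sigma=\gamma$, its only root is $-1$, and the Pollaczek-Khinchine formula gives
\[
\psi(\theta)=\frac{\hat\varrho(\gamma)}{(1+\theta)\,\hat\varrho(\gamma+\gamma\theta)} .
\]
Different values of $\gamma$ give the same root and different waiting time laws.

Moreover $T(t)$ is not a multiple of $e^{-t}$ on any half line. If it were, $(1+\theta)\psi(\theta)$ would be a zero-free entire function of exponential type, hence an exponential, which it is not. So (\ref{sumeq}) and (\ref{series}) fail for this queue, and no grouping of terms can repair them.

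\begin{example}
An exceptional load with bounded service times
\end{example}
Let $X=d$, and let $Y$ take the values $0$, $d+2$, $d+3$ with probabilities $p_0,p_2,p_3$. Put
\[
H(s)=p_03^{-d}e^{ds}+9p_2e^{-2s}-27p_3e^{-3s}-1 .
\]
At $d=1$ the linear system $p_0+p_2+p_3=1$, $H(0)=H'(0)=0$ is nonsingular, with solution $(216,67,14)/297$. For this solution $\E U<0$ and $H''(0)\ne0$. For $d$ near $1$ the solution therefore remains positive and keeps both properties.

Fractions with even numerator and odd denominator are dense. By Baire's theorem we may choose $d$ near $1$ so that $\epsilon_n=e^{i\pi nd}-1$ satisfies $0<|\epsilon_n|<e^{-n}$ for infinitely many odd $n$. For these $n$,
\[
F(-\log3+i\pi n+s)=H(s)+p_03^{-d}e^{ds}\epsilon_n .
\]
By Rouch\'e's theorem the right side has a zero $s_n\to0$, and necessarily $|s_n|^2\asymp|\epsilon_n|$. At the corresponding root $z$ we have $|F'(z)|\asymp|\epsilon_n|^{1/2}$. By (\ref{coef}), $|a_ze^{zt}|\asymp n^{-1}|\epsilon_n|^{-1/2}\to\infty$. The series (\ref{series}) thus diverges for every $t$, although $\sigma=0$.

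\section{Estimates for Remainders and Roots}
Fix one of the families (S), (T) and a compact interval $\mathcal C$ of stable values of $c$. Constants $C$ never depend on $c\in\mathcal C$, nor on the quantities $j,m,n,\eta$ below. Put $f_c=fe^{c\omega}$, where
\[
f=B(\theta)A(-\theta),\ \ \omega=\theta\ \ \text{in (S)};\qquad
f=\frac{A(-\theta)(B(\theta)-1)}{1-A(-\theta)},\ \ \omega=1\ \ \text{in (T)}.
\]

\subsection{The remainder at a typical load}
In this subsection $B$ is as in Theorem \ref{summable}.

\begin{lem}\label{normal}
{\rm(a)} The roots are the zeroes of $1-f_c$ in $\Re\theta<0$. There $\psi_c=b_c/(1-f_c)$, where $b_c(\theta)=\int_{[0,\infty)}e^{\theta u}\beta_c(du)$ and $\int e^{-xu}|\beta_c|(du)<\infty$ for all $x>0$.

{\rm(b)} Every small $\kappa$ is admissible for all $c\in\mathcal C$. For such $\kappa$ there is $\delta>0$ with $|1-f_c|\ge\delta$ on $\Re\theta=-\kappa$ for all $c\in\mathcal C$.

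{\rm(c)} For all but countably many $c\in\mathcal C$, all roots are simple.
\end{lem}

\pf In (S), $-F_c=1-f_c$. In (T) the interarrival transform is $A_c=e^cA/(1-(1-e^c)A)$, and a short computation gives $-F_c=(1-A_c(-\theta))(1-f_c)$. By (\ref{wh}) we may take $b_c=(1-p_c)(1-I_c(-\theta))$ in (S), and this function multiplied by $\sum_{n\ge0}A_c(-\theta)^n$ in (T). This proves (a).

Since $F_c(-\kappa)$ is monotone in $c$, for small $\kappa$ it is bounded above on $\mathcal C$ by some $-2\delta<0$. Then $|F_c|\ge2\delta$ on $\Re\theta=-\kappa$, and (b) follows.

Cover the set where $f\ne0,\infty$ by countably many discs, each with a branch of $\log f$, and put
\begin{equation}\label{cn}
c_n(\theta)=(2\pi in-\log f(\theta))/\omega(\theta),\qquad\text{so that}\quad f_c=e^{\omega(c-c_n)}\quad(n\in\mathbb Z).
\end{equation}
At a multiple root $z$ we have $c=c_n(z)$ and $c_n'(z)=0$ for some $n$. An analytic function on a disc has only countably many critical values, which proves (c). \qed

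\begin{prop}\label{remainder}
Let $\alpha\in\{1,2\}$, $t_0\ge0$, $R_j\ge2$ and $\sum R_j^{-1/3}<\infty$. Let $\chi_j(r,\theta)$ be smooth on $[1,2]\times\overline\Pi$ and vanish for $\theta$ outside a compact subset of $\{|\theta|\le4R_j\}\setminus\Sigma$. Suppose that
\begin{equation}\label{cutoff}
\iint_\Pi|\theta|^{-\alpha}e^{t_0\Re\theta}\max_{1\le r\le2,\ 0\le l\le2}|\partial_r^l\bar\partial\chi_j(r,\theta)|=O(1/R_j).
\end{equation}
Then almost every $c\in\mathcal C$ has the following property. If $\beta$ is any complex measure on $[t_0,\infty)$, possibly of infinite variation, with $\int e^{-\kappa u/2}|\beta|(du)<\infty$, and if $g=\theta^{-\alpha}\psi_c(\theta)\int e^{\theta u}\beta(du)$, then $\iint_\Pi g\,\bar\partial\chi_j\to0$ uniformly in $r$.
\end{prop}

\pf Consider only those $c$ with simple roots, so that $1/(1-f_c)$ is locally integrable on $\overline\Pi\setminus\Sigma$. By Lemma \ref{normal}(a), integration against $\beta*\beta_c$ reduces the claim to
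\begin{equation}\label{supclaim}
\sup_{1\le r\le2,\ u\ge t_0}e^{\kappa u/2}\Big|\iint_\Pi\frac{e^{\theta u}\,\bar\partial\chi_j(r,\theta)}{\theta^\alpha(1-f_c(\theta))}\Big|\longrightarrow0 .
\end{equation}
Let $\mathcal H$ be the Sobolev space $H^2((1,2)\times(0,\infty))$. It is a Hilbert space that embeds continuously in the bounded continuous functions. For $\theta\in\Pi$ define $v_\theta\in\mathcal H$ by
\[
v_\theta(r,y)=\theta^{-\alpha}\,\bar\partial\chi_j(r,\theta)\exp\{(\theta+\kappa/2)(t_0+y/R_j)\}.
\]
Each $y$-derivative contributes a factor of modulus at most $4$, and the exponential has $L^2(dy)$ norm at most $CR_j^{1/2}e^{t_0\Re\theta}$. So (\ref{cutoff}) gives
\begin{equation}\label{mass}
\iint_\Pi\|v_\theta\|\le CR_j^{-1/2}.
\end{equation}
The supremum in (\ref{supclaim}) is at most $C\|V_j(c)\|$, where $V_j(c)=\iint_\Pi v_\theta/(1-f_c(\theta))$.

Let $\theta\in\Pi\setminus\Sigma$ with $|\theta|\le4R_j$ and $f(\theta)\neq0,\infty$. Define $c_n(\theta)$ by (\ref{cn}) with the principal logarithm. Let $\mathcal N(\theta)$ be the set of $n$ with $|\omega|\operatorname{dist}(c_n,\mathcal C)\le1$. The points $\omega c_n$ lie on a line at spacing $2\pi$, and $|\omega|\ge\min(1,\kappa)$. Hence $\#\mathcal N(\theta)\le C|\omega|$. Uniformly for $c\in\mathcal C$,
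\begin{equation}\label{poles}
\frac1{1-f_c(\theta)}=-\sum_{n\in\mathcal N(\theta)}\frac1{\omega(c-c_n)}+O(\log R_j).
\end{equation}
Indeed, $(1-e^s)^{-1}+s^{-1}$ is bounded for $|s|\le1$, and $(1-e^s)^{-1}$ is bounded at distance at least $1$ from $2\pi i\mathbb Z$. The terms with $|\omega(c-c_n)|>1$ have absolute sum $O(\log R_j)$.

By (\ref{mass}), the error term in (\ref{poles}) contributes $O(R_j^{-1/2}\log R_j)$ to $\|V_j(c)\|$. The sum contributes an absolutely convergent integral of the form treated in Lemma \ref{weak}, taken over pairs $(\theta,n)$. Its numerator has total mass
\[
\iint_\Pi\|v_\theta\|\,\#\mathcal N(\theta)/|\omega|\le CR_j^{-1/2}.
\]
For large $j$, the set of $c\in\mathcal C$ with $\|V_j(c)\|>R_j^{-1/8}$ therefore has measure at most $CR_j^{-3/8}$. These measures are summable, and the Borel-Cantelli lemma gives (\ref{supclaim}). \qed

\subsection{Roots in unit squares}
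From now on $B$ is entire. The conclusions of Lemmas \ref{count} and \ref{tauber} that were used in Section 2 do not depend on the unit of time, so we choose it to make $\kappa=10$. Cover $\Pi$ by the squares
\[
Q=Q_{m,n}=[-m-1,-m]+i[n,n+1],\qquad m\ge10,\ n\in\mathbb Z .
\]
Let $\zeta$ be the center of $Q$. Let $\mathcal D$ be the disc whose horizontal diameter is $[-m-6,-2]+i\Im\zeta$. Its radius is at most $m$, and every point of $[-m-1,-10]+i[n,n+1]$ lies in $\mathcal D$ at distance more than $4$ from the boundary. With a sufficiently large constant $C_0$, put
\begin{equation}\label{Nm}
N_m=C_0m^4\big(m+\log B(-m-7)\big),\qquad\text{so that}\quad\limsup_{m\to\infty} m^{-1}\log N_m\le\sigma .
\end{equation}
Note that
\begin{equation}\label{fbound}
|f_c(\theta)|\le e^{Cm}B(-m-7)\qquad\text{for }-m-7\le\Re\theta\le-1 .
\end{equation}

\begin{lem}\label{count}
For each $c\in\mathcal C$ the square $Q_{m,n}$ contains at most $N_m$ roots. For any stable queue with entire $B$ and any $t>\sigma$, both $\sum_z|z^{-2}e^{zt}|$ and $\iint_\Pi|\theta^{-2}e^{\theta t}D'/D|$ are finite.
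\end{lem}

\pf Apply Lemma \ref{local} in $\mathcal D$ with $\theta_0=-10+i\Im\zeta$. For $g=1-f_c$ its hypotheses follow from (\ref{fbound}) and Lemma \ref{normal}(b), and we get the first claim. For $g=D$ they follow from (\ref{Gbound}) and $|D(\theta_0)|\ge D(-10)$. So $D$ has at most $N_m$ zeroes in $Q$, and $D'/D=P'/P+h'$ gives $\iint_Q|D'/D|\le CN_m$. Finally $\sum_{m,n}N_me^{-tm}|\zeta|^{-2}<\infty$ by (\ref{Nm}). \qed

\begin{lem}\label{tauber}
Let $\sigma<\infty$. For almost every $c\in\mathcal C$ and every $t>10\sigma$,
\[
\sum_{j^4\le|z|\le(j+1)^4}|a_ze^{zt}|\longrightarrow0\qquad(j\to\infty).
\]
\end{lem}

\pf By monotonicity in $t$ it suffices to treat one fixed $t>10\sigma$. We may assume that the roots are simple. For fixed $c$ the function $b_c$ is bounded on $\Pi$, so we may replace $|a_ze^{zt}|$ by $u_z=e^{t\Re z}/|zf_c'(z)|$. Call $z$ {\it good} if $|f_c'(z)|>|z|^{-1/8}$, and {\it bad} otherwise.

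For each $m$, at most $C(j^3+m)$ of the squares $Q_{m,n}$ meet the annulus $j^4\le|\theta|\le(j+1)^4$. By Lemma \ref{count}, the good roots in the annulus contribute at most
\[
Cj^{-7/2}\sum_m(j^3+m)N_me^{-tm}=O(j^{-1/2}).
\]

It remains to show that for almost every $c$ the sum of $u_z$ over all bad roots is finite. Let $E_Q(\eta)$ be as in Lemma \ref{near}, and put $\eta_Q=e^{-tm}/|\zeta|$. That lemma gives
\begin{equation}\label{Ebound}
|E_Q(\eta)|\le CN_m^2e^{tm/2}\eta^{1+1/N_m}\qquad(\eta_Q\le\eta\le1).
\end{equation}
For $0<a\le1$ we have $\sum_n|\zeta|^{-1-a}\le C/a$. Hence
\[
\sum_Q|E_Q(\eta_Q)|\le C\sum_mN_m^3e^{-tm/2}<\infty .
\]
By the Borel-Cantelli lemma, for almost every $c$ only finitely many roots $z$ satisfy $|f_c'(z)|\le\eta_Q$ for a square $Q$ containing them.

The other bad roots in $Q$ contribute at most
\[
CN_me^{-tm}|\zeta|^{-1}\sum_\eta\eta^{-1}1\{c\in E_Q(\eta)\},
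\]
where $\eta$ runs over those of the numbers $1,1/2,1/4,\dots$ that lie in $[\eta_Q,3|\zeta|^{-1/8}]$. Over this range $\sum_\eta\eta^{1/N_m}\le CN_m|\zeta|^{-1/(8N_m)}$. By (\ref{Ebound}), the integral of the contribution over $c\in\mathcal C$ is therefore at most $CN_m^4e^{-tm/2}|\zeta|^{-1-1/(8N_m)}$. Summing over all squares gives at most $C\sum_mN_m^5e^{-tm/2}$, which is finite because $t>10\sigma$. \qed

\medskip
The next lemma is a quantitative form of Sard's theorem, in the spirit of Yomdin \cite{yomdin}. The proof above relies on its polynomial dependence on $N_m$ and on the extra factor $\eta^{1/N_m}$.

\begin{lem}\label{near}
For $0<\eta\le1$ let $E_Q(\eta)$ be the closed set of $c\in\mathcal C$ for which some $z\in Q$ satisfies $f_c(z)=1$ and $|f_c'(z)|\le\eta$. Its Lebesgue measure satisfies
\[
|E_Q(\eta)|\le CN_m^2\,\eta^{1/N_m}\big(\eta+\sqrt{\eta/|\zeta|}\,\big).
\]
\end{lem}

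\pf Let $\Omega=\max_Q|\omega|$, so that $|\omega|\ge\Omega/2$ on $Q$. Put
\[
\ell=\frac{\min(1,\sqrt{\eta\Omega})}{10\,\Omega}\ \ \text{in (S)},\qquad\ell=\frac1{10}\ \ \text{in (T)}.
\]
Divide $\mathcal C$ into at most $C/\ell$ intervals of length at most $\ell$. Let $\mathcal C'$ be one that contains a point $c_0\in E_Q(\eta)$, with corresponding root $z_0\in Q$. Define
\[
q=\Omega\,(f_{c_0}-1)/\omega .
\]

We have $q(z_0)=0$, while $|q(-10+i\Im z_0)|\ge\delta$ by Lemma \ref{normal}(b). So $|q'|\ge\delta/m$ at some point $\theta_0$ of the horizontal segment between these two points. Within distance $1$ of $\mathcal D$ we have $\Omega/|\omega|\le Cm$. Hence (\ref{fbound}) and Cauchy's estimate give $|q'|\le e^{Cm}B(-m-7)$ on $\mathcal D$. Lemmas \ref{local} and \ref{cover} therefore apply to $g=q'$ with $N=N_m$.

For $c\in\mathcal C'$ put $s=c_0-c$ and $\Lambda(s,\theta)=\int_0^se^{v\omega(\theta)}dv$. Since $f_{c_0}=e^{s\omega}f_c$,
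\[
q(\theta)=\Omega\Lambda(s,\theta)+\Omega\,e^{s\omega}(f_c(\theta)-1)/\omega .
\]
For $|s|\le\ell$ and $\theta\in Q$ we have $|s\omega|\le1/10$, and so $|\partial_s\Lambda-1|\le1/2$. Also $\Omega|\partial_\theta\Lambda|\le\eta$, because this quantity vanishes in (T) and is at most $\Omega\ell^2$ in (S). Consequently, if $c\in E_Q(\eta)\cap\mathcal C'$ and $z$ is a corresponding root, then
\[
q(z)=\Omega\Lambda(s,z),\qquad|q'(z)|\le4\eta .
\]
For two such pairs $(c,z)$ and $(\tilde c,\tilde z)$ it follows that
\begin{equation}\label{twopairs}
\tfrac12\Omega|c-\tilde c|\le|q(z)-q(\tilde z)|+\eta|z-\tilde z| .
\end{equation}

Lemma \ref{cover} covers $\{z\in Q:|q'(z)|\le4\eta\}$ by discs on which $|q'|\le4e^2\eta$, with radii summing to at most $CN_m^2\eta^{1/N_m}$. By (\ref{twopairs}), the values of $c$ whose root lies in one such disc, of radius $\rho$, form a set of diameter at most $C\eta\rho/\Omega$. Thus
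\[
|E_Q(\eta)\cap\mathcal C'|\le CN_m^2\eta^{1+1/N_m}/\Omega .
\]
Multiply by $C/\ell$. The lemma follows, since $1/(\ell\Omega)\le10\max(1,(\eta|\zeta|)^{-1/2})$ in both families. \qed

\section{Tools from Complex and Harmonic Analysis}
The results of this section are standard or use standard methods. We prove them in the forms needed above.

\begin{lem}\label{pompeiu}
Let $\phi$ be smooth on $\overline\Pi$ with compact support. Let $g$ be meromorphic near that support, with only simple poles and none on $\partial\Pi$. Then
\[
\sum_{z\in\Pi}\phi(z)\operatorname{Res}_zg=\frac1{2\pi i}\int_{-\kappa-i\infty}^{-\kappa+i\infty}\phi g\,d\theta-\frac1\pi\iint_\Pi g\,\bar\partial\phi .
\]
\end{lem}

\pf This is the Cauchy-Pompeiu formula. Apply Stokes' theorem to $\phi g\,d\theta$ on $\Pi$ with small discs about the poles removed, and let the discs shrink. \qed

\begin{lem}\label{local}
Let $g$ be analytic in a disc $\mathcal D$ of radius $\rho$ that contains $\{|\theta-\zeta|<4\}$ and $\{|\theta-\theta_0|<1\}$. Suppose that $|g|\le e^L$ on $\mathcal D$ and $|g(\theta_0)|\ge e^{-L}$, where $L\ge1$. There is an absolute constant $C\ge1$ such that the following holds for every $N\ge C\rho^4L$. On $|\theta-\zeta|<3$ we have $g=Pe^h$, where $P$ is a monic polynomial of degree at most $N$ and $h$ is analytic, with $|\Re h|\le N$ and $|h'|\le N$ on $|\theta-\zeta|\le2$.
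\end{lem}

\pf The function $v=L-\log|g|$ is nonnegative and superharmonic, and $v(\theta_0)\le2L$. A M\"obius map $\varphi$ of $\mathcal D$ onto the unit disc with $\varphi(\theta_0)=0$ satisfies $|\varphi'|\ge1/(4\rho^2)$. The mean value inequality for $v\circ\varphi^{-1}$ gives $\iint_{\mathcal D}v|\varphi'|^2\le2\pi L$. Hence $\iint_{\mathcal D}|\log|g||\le C\rho^4L$.

Let $P$ be the monic polynomial formed from the zeroes of $g$ in $|\theta-\zeta|<3$. Take a translate $\phi\ge0$ of a fixed smooth function, equal to $1$ on that disc and supported in $|\theta-\zeta|<4$. Then
\[
2\pi\deg P\le\iint\log|g|\,\nabla^2\phi\le C\rho^4L .
\]
The harmonic function $\Re h=\log|g|-\log|P|$ thus has $L^1$ norm at most $C\rho^4L$ on $|\theta-\zeta|<3$. Interior estimates for a harmonic function and its gradient complete the proof. \qed

\begin{lem}\label{cover}
Let $g$ and $N$ be as in Lemma \ref{local}, let $Q$ be the unit square centered at $\zeta$, and let $\eta>0$. The set $Z=\{z\in Q:|g(z)|\le\eta\}$ is covered by countably many closed discs, some possibly of radius zero, on which $|g|\le e^2\eta$ and whose radii sum to at most $CN^2\eta^{1/N}$.
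\end{lem}

\pf Let $d(z)$ be the smaller of $1$ and the distance from $z$ to the zeroes of $P$. For $z\in Z$ we have $\eta\ge d(z)^Ne^{-N}$, so $d(z)\le e\eta^{1/N}$. If also $|\theta-z|\le d(z)/N$, then $|P(\theta)|\le(1+1/N)^N|P(z)|$ and $|h(\theta)-h(z)|\le1$. Hence $|g(\theta)|\le e^2\eta$.

For $l\ge0$, the set $Z_l=\{z\in Z:2^{-l-1}<d(z)\le2^{-l}\}$ lies in at most $N$ discs of radius $2^{-l}$. A maximal $2^{-l-1}/N$-separated subset of $Z_l$ therefore has at most $CN^3$ points. The discs of radius $2^{-l-1}/N$ about these points cover $Z_l$, and their radii sum to at most $CN^22^{-l}$. Only those $l$ with $2^{-l-1}<e\eta^{1/N}$ occur. Sum over them, and add the zeroes of $P$ as discs of radius zero. \qed

\begin{lem}\label{weak}
On a $\sigma$-finite measure space with measure $\mu$, let $v$ be an integrable function with values in a separable Hilbert space, and let $\xi$ be a measurable complex function. Define $V(c)=\int v/(c-\xi)\,d\mu$ at those real $c$ where the integral converges absolutely. Then, with an absolute constant $C$,
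\[
|\{c:\|V(c)\|>s\}|\le Cs^{-1}\int\|v\|\,d\mu\qquad(s>0).
\]
\end{lem}

\pf We use the fact that the Hilbert transform $\mathsf H$ satisfies $|\{\|\mathsf Hg\|>s\}|\le C\|g\|_1/s$ for Hilbert space valued $g\in L^1\cap L^2(\mathbb R)$; see Stein \cite[Chapter II, Section 5]{stein}. By splitting the space in two and by symmetry, we may assume that $\Im\xi\ge0$.

Suppose first that $\Im\xi\ge\epsilon>0$. The Poisson kernel $P_\xi(c)=\pi^{-1}\Im\xi/|c-\xi|^2$ satisfies $(c-\xi)^{-1}=\pi(\mathsf HP_\xi+iP_\xi)(c)$. So $V=\pi(\mathsf Hg+ig)$, where $g=\int vP_\xi\,d\mu$ lies in $L^1\cap L^2$ and $\|g\|_1\le\int\|v\|\,d\mu$. The bound follows. In general, replace $\xi$ by $\xi+i\epsilon$ and let $\epsilon\downarrow0$, using dominated convergence and Fatou's lemma. \qed

\begin{prop}\label{tails}
Formula (\ref{sigmatail}) holds for every entire $B$.
\end{prop}

\pf If $s>\sigma$, Chernoff's bound with $x=s^{-1}\log u$ gives $\Prob(Y>u)\le\exp(u-s^{-1}u\log u)$ for large $u$. So the lower limit in (\ref{sigmatail}) is at least $1/s$.

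Conversely, suppose that the lower limit exceeds $1/s$, and put $u_0=e^{s(x+1)}$. For large $x$ and $u\ge u_0$ we have $e^{xu}\Prob(Y>u)\le e^{-u}$. Thus
\[
B(-x)=1+\int_0^\infty xe^{xu}\Prob(Y>u)\,du\le e^{xu_0}+x ,
\]
and $\sigma\le s$. \qed

\section{Conclusions and Open Problems}
For an entire service transform, the damped product represents the waiting time exactly when $\sigma=0$. In that case the tail series also converges without grouping at almost every load. For summation by a smooth cutoff at almost every load, it is enough that $B$ be meromorphic outside a finite set.

Several questions remain. The factor $10$ in Theorem \ref{ungrouped} comes from our estimates, and we do not know the best range of $t$ when $\sigma>0$. The proofs show that the exceptional loads form a null set, but they neither identify that set nor bound its dimension. Finally, we have not treated the family in which general interarrival times are multiplied by a constant. There the parameter no longer enters the characteristic equation through a factor $e^{c\omega}$, on which Section 4 depends.

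\end{document}
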